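# The Feasible Hansen-Jagannathan Bound in Complex Panels with Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the feasible Hansen-Jagannathan (HJ) bound of Didisheim, Ke, Kelly, and Malamud can be raised by strategies that use stock-level data. We work in their panel economy with i.i.d. Gaussian signals and no latent factor risk. Beliefs about risk premia are arbitrary, subject to moment bounds. Residuals may be fat-tailed and dependent, provided they contain a white Gaussian component and satisfy integrability and stability conditions. In large panels, the residuals affect the bound through two quantities. Their Fisher information sets the speed of learning, and their inverse forecast covariance sets the value of what is learned. When beliefs are Gaussian and both quantities converge, we give a closed form and a strategy that attains it. With isotropic Gaussian premia and white Gaussian residuals, ridge is asymptotically optimal among all strategies. Yet economies with *exactly the same distribution of factor returns* realize every value from the ridge bound up to, but excluding, the infeasible bound.

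Keywords: Hansen-Jagannathan bound, limits to learning, portfolio choice, Fisher information

JEL: C11, C33, C58, G11, G12

## 1 Introduction

When the number of factors $P$ is comparable to the number of periods $T$, investors cannot learn the stochastic discount factor (SDF). (Didisheim et al., 2023) (DKKM henceforth) measure the resulting loss. They compute the out-of-sample Sharpe ratio of a ridge portfolio of factors and propose it, under a Gaussian prior, as a feasible HJ bound. Its distance from the classical bound is a *complexity wedge*.

That bound concerns an investor who sees only factor returns. In the economy of DKKM's Appendix B, however, factors are built from a panel of $N$ stocks and their signals. DKKM find that the conditional covariance of these stocks matters for ridge only through a scale factor. This paper asks what an investor can earn from the whole panel, using any learning method. Throughout, signals are i.i.d. Gaussian and the residuals satisfy the conditions of Sections 2 and 3.

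### Learning and Trading in a Complex Panel

Suppose that returns are $R_t=N^{-1/2}X_t\theta+\varepsilon_t$, with observed signals $X_t$ and unknown premia $\theta$. The residuals hurt the investor twice. Past residuals obscure $\theta$, and the next residual makes her position risky.

These two costs are different. Past residuals are filtered with hindsight, and the filter can be nonlinear, so learning is governed by their Fisher information per stock and period, $J$. The next residual must be hedged in advance, with a payoff that is linear in returns, so trading is governed by the average eigenvalue $K$ of its inverse forecast covariance. Our main result, Theorem 2, is that

$$\text{feasible HJ bound}\;\approx\;E\big[K\,\Phi(JT)\big], \tag{1}$$

up to an arbitrarily small shift in $J$. Here $\Phi(x)$ is the mean square of the posterior mean of $\theta$ after one observation in white Gaussian noise of precision $x$. The prior on $\theta$ may be dense, sparse, or dependent, and $P$ is unrestricted.

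### How Far the Bound Can Be Raised

For isotropic Gaussian premia, with $J$ and $K$ converging to constants, we can compare (1) with ridge directly.

First, if residuals are white and Gaussian, no strategy beats optimally shrunk ridge in the limit. Second, if they are conditionally Gaussian with covariances between $I$ and $\kappa I$, the Sharpe ratio can be raised by a factor of at most $(1+\kappa)^2/(4\kappa)$, and this constant is sharp. Third, without that restriction the wedge can be made arbitrarily small while the distribution of factor returns stays exactly the same. Factor returns therefore do not identify the wedge of an investor who sees stocks.

We also ask whether ignorance of a constant, well-conditioned Gaussian covariance matrix separates $J$ from $K$. A finite-sample inequality, valid for every prior on such matrices and in every dimension, shows that their expectations agree up to a small change in sample size.

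### Literature

(Da et al., 2022) characterize the optimal feasible Sharpe ratio when alphas are rare and weak, and we share their use of the posterior mean as the benchmark. (Martin and Nagel, 2022) study high-dimensional Bayesian investors. (Chen et al., 2025) refine HJ bounds through a limits-to-learning gap for linear estimators with i.i.d. errors. (Kozak and Nagel, 2023) show, with known moments, that characteristic-based factors generally need covariance weights to span the SDF.

The role of Fisher information in fixed dimension is classical (Bickel, 1982). The closest high-dimensional results concern *channel universality*: in low-rank matrix estimation, independent noise matters only through its Fisher information (Lesieur et al., 2015; Krzakala et al., 2016). (Perry et al., 2018) exploit this by applying the score to each entry. (Barbier et al., 2019) solve generalized linear models with i.i.d. coefficients and noise, and (Barbier et al., 2024) treat rotationally invariant matrix noise by the nonrigorous replica method. Our theorem requires neither independence nor rotational invariance, for either the coefficients or the noise.

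We borrow several techniques. Comparing two ways of revealing information through a differential equation is in the spirit of (Mourrat, 2021). The Hermite argument for the near-linearity of a score goes back to (Brown, 1982), and our validation lemma uses exponential weights as in (Catoni, 2007).

## 2 Complex Panel Economy

We consider economies indexed by $T\to\infty$, with $N\to\infty$ at any rate and $P$ arbitrary. Excess returns are

$$R_t=N^{-1/2}X_t\theta+\varepsilon_t\in\mathbb R^N,\qquad t=1,\dots,T+1, \tag{2}$$

where $X_t$ is observed one period before $R_t$.

**Assumption 1 (Signals and Premia)** *The matrices $X_t\in\mathbb R^{N\times P}$ are independent, with i.i.d. $N(0,1)$ entries. The signals, $\theta$, and the residual process are mutually independent. For every $p$, $\sup_T E|\theta|^p<\infty$.*

In DKKM's notation, $S_{t-1}=N^{-1/2}X_t\Psi^{1/2}$ and $\theta=\Psi^{1/2}\lambda$, with $\Psi$ known and invertible, $\Sigma=I$, and $\Sigma_F^*=0$.

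**Assumption 2 (Residuals)** *We have $\varepsilon_t=\eta_t+z_t$, where the $z_t$ are i.i.d. $N(0,I)$ and independent of the process $\eta$. The variables $|\eta_t|^2/N$ are uniformly integrable over $t$ and $T$, and $E[\eta_{T+1}|\eta_1,\dots,\eta_T]=0$.*

The unit variance of $z_t$ fixes the units, and $z_t$ may account for an arbitrarily small fixed share of risk. The process $\eta$ can have fat tails, strong common factors, stochastic volatility, and unknown parameters drawn from a prior.

Let $X,R,\varepsilon,z$ stack the dates $1,\dots,T$. The investor knows the law of the economy and observes $\mathcal D=(X,R,X_{T+1})$. With $\mu=E[R_{T+1}|\mathcal D]$ and $\Gamma=\operatorname{Var}[R_{T+1}|\mathcal D]$, define the *feasible HJ bound*

$$H_T=E[\mu'\Gamma^{-1}\mu]. \tag{3}$$

This is the bound of (Gallant et al., 1990) for the investor's information. It is the least variance of an SDF with $E[M|\mathcal D]=1$ and $E[MR_{T+1}|\mathcal D]=0$. By Cauchy-Schwarz, every $\mathcal D$-measurable portfolio $\pi$ with a finite, positive variance satisfies

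$$SR^2(\pi)=\frac{E[\pi'R_{T+1}]^2}{\operatorname{Var}[\pi'R_{T+1}]}\le H_T. \tag{4}$$

The same $H_T$ remains a ceiling if we add latent factor risk $N^{-1/2}X_tf_t$ to (2), with $f_t$ centered and independent over time and of everything else. Indeed, an investor in (2) could simulate the past $f_t$ herself, and $f_{T+1}$ only adds variance. We prove exactness only for (2).

## 3 Scores and the Feasible Hansen-Jagannathan Bound

### 3.1 Learning Precision and Trading Precision

Let $p_\varepsilon$ and $p_R$ be the densities of $\varepsilon$ and $R$ on $\mathbb R^{NT}$. Their normalized scores are

$$s=-\frac{\nabla\log p_\varepsilon(\varepsilon)}{\sqrt N}=\frac{E[z|\varepsilon]}{\sqrt N},\qquad v=-\frac{\nabla\log p_R(R)}{\sqrt N}=\frac{E[z|R]}{\sqrt N}.$$

For information $\mathcal G$, let $W_{\mathcal G}=E[\varepsilon_{T+1}\varepsilon_{T+1}'|\mathcal G]^{-1}$. The *learning precision* and the *trading precision* are

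$$J=|s|^2/T,\qquad K=\operatorname{tr}(W_\varepsilon)/N. \tag{5}$$

Both may be random. Their counterparts computed from returns are $\tilde J=|v|^2/T$ and $\tilde K=\operatorname{tr}(W_R)/N$.

**Assumption 3 (Stability)** *$E[J-\tilde J]\to0$ and $E[K-\tilde K]\to0$.*

Each return differs from its residual by a term of order $N^{-1/2}$, and the assumption says that this perturbation does not change the precisions. It follows from a weak limit on memory.

**Proposition 1 (Short Memory)** *Let Assumptions 1 and 2 hold. Suppose that there are sets $\mathcal A_t\subset\{1,\dots,T\}$, with $\max_t|\mathcal A_t|=o(N)$, such that $E[J]$ and $E[K]$ change by $o(1)$ when $s_t$ conditions only on $\varepsilon_{\mathcal A_t}$ and $W_\varepsilon$ only on $\varepsilon_{\mathcal A_{T+1}}$. Then Assumption 3 holds. In particular, it holds if the $\eta_t$ are independent over time, and it holds for every residual process if $T=o(N)$.*

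Section 5 verifies Assumption 3 in a case with long memory.

### 3.2 The Bound

Let $Z\sim N(0,I_P)$ be independent of $\theta$. Define

$$\Phi(x)=E\big|E[\theta\,|\,\theta+x^{-1/2}Z]\big|^2\quad(x>0),\qquad \Phi(x)=0\quad(x\le0).$$

This nondecreasing function depends only on the prior on $\theta$, which may vary with $T$.

**Theorem 2 (Feasible HJ Bound)** *Under Assumptions 1–3, for every $h>0$,*

$$E\big[K\,\Phi((J-h)T)\big]-o(1)\;\le\;H_T\;\le\;E\big[K\,\Phi((J+h)T)\big]+o(1). \tag{6}$$

The shift $h$ allows for priors, such as very sparse ones, under which learning occurs abruptly at a critical sample size.

The proof holds returns fixed and reveals the *signals* gradually. Signals are informative about $\theta$ through their product with the score. By stability, the score is nearly known from returns alone. Revealing the signals is therefore like observing $\theta$ in white noise whose precision grows at speed $JT$.

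### 3.3 Score-Managed Portfolios

DKKM learn from the factor returns $F_t=N^{-1/2}X_t'R_t$. We replace the return by its score:

$$\bar F^{score}=\frac1T\sum_{t=1}^TX_t'v_t.$$

**Theorem 3 (Attaining the Bound)** *Let Assumptions 1–3 hold. Suppose that $P/T\to c\in(0,\infty)$ and that $J\to j>0$ and $K\to k>0$ in probability. Let $\theta\sim N(0,Q/P)$, where $\|Q\|$ is bounded and the eigenvalue distribution of $Q$ converges to $\varrho\ne\delta_0$. Then*

$$H_T\to H=k\int\frac{jx^2}{jx+c}\,d\varrho(x). \tag{7}$$

*Moreover, $SR^2(\pi)\to H$ for the feasible strategy*

$$\pi=N^{-1/2}\,W_R\,X_{T+1}\,\tilde\theta/|\tilde\theta|,\qquad \tilde\theta=Q(jQ+cI)^{-1}\bar F^{score}. \tag{8}$$

Thus the complexity relevant for learning is $c/j$. We make no claim that $v$ and $W_R$ are easy to compute for every residual law.

## 4 The Complexity Wedge

We now take $Q=bI$ and let $\sigma$ be the average residual variance. Theorem 3 gives the first expression below, and DKKM's ridge formula gives the second:[^1]

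$$H=\frac{jkb^2}{jb+c},\qquad H_{ridge}=\frac{b^2}{\sigma(b+\sigma c)}. \tag{9}$$

The ridge value is thus the value of $H$ at $j=k=1/\sigma$.

[^1]: With $\operatorname{Var}[F]=\sigma I$ and $|E[F]|^2=b$, their estimation risk satisfies $G/(1+G)=c\sigma^2/(\sigma+Z^*)^2$. Their Corollary 4 then reads $SR^2(z;c)=H_{ridge}/(1+G(z;c))$, and $G\to0$ as the penalty $z$ grows.

Suppose that $\eta_t$ is i.i.d. over time and that $\varepsilon_t$ has covariance $\Sigma_\varepsilon$. Then $K=\operatorname{tr}(\Sigma_\varepsilon^{-1})/N$, and $J$ concentrates at the Fisher information per stock by the law of large numbers. The Jensen and Cramér-Rao inequalities give $1/\sigma\le k\le j$. An investor who knows $\theta$ has the bound $kb$, so the complexity wedge is

$$\frac1H-\frac1{kb}=\frac{c}{jkb^2}. \tag{10}$$

For white Gaussian residuals, $j=k=1/\sigma$ and ridge cannot be improved. Our next result bounds the gain from heteroskedasticity and correlation.

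**Corollary 4 (Sharp Gain over Ridge)** *In Theorem 3, let $Q=bI$. Suppose that, given a matrix process $(C_t)$, the residuals are independent $N(0,C_t)$, with $I\preceq C_t\preceq\kappa I$ and $E[\operatorname{tr}C_t]/N=\sigma$. Then*

$$\sqrt{H/H_{ridge}}\le\frac{(1+\kappa)^2}{4\kappa},$$

*and no smaller function of $\kappa$ is valid.*

Outside this class, even the full distribution of factor returns places no positive lower bound on the wedge.

**Theorem 5 (Same Factors, Different Wedges)** *Fix $\beta,c>0$. Let $\theta\sim N(0,\beta I/P)$ and $P/T\to c$. For every*

$$H^*\in\Big[\frac{\beta^2}{\beta+c},\;\beta\Big),$$

*there are economies (2) satisfying Assumption 1, with i.i.d. centered residual vectors of covariance $I$, such that:*

1. *for every $T$, $(\theta,F_1,\dots,F_{T+1})$ has exactly the same law as under $N(0,I)$ residuals;*
2. *$H_T\to H^*$, and a feasible strategy has $SR^2\to H^*$.*

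The endpoints are the ridge bound and the infeasible bound. Every factor portfolio trained on factor returns performs identically across these economies.

## 5 Unknown Covariances

Suppose that the residuals are i.i.d. $N(0,C)$ given a random matrix $C$ with $I\preceq C\preceq\kappa I$. The prior on $C$ is otherwise arbitrary, and $C$ need not be consistently estimable. Define

$$W_n=E[C|\varepsilon_1,\dots,\varepsilon_n]^{-1},\qquad k_n=\frac{E[\operatorname{tr}W_n]}N,\qquad j_n=\frac{E\big|E[C^{-1}|\varepsilon_1,\dots,\varepsilon_n]\,\varepsilon_n\big|^2}{N}.$$

Then $E[K]=k_T$ and $E[J]=j_T$. For a rotationally invariant prior, $W_n^{-1}$ is a nonlinear shrinkage estimator of the kind studied by (Ledoit and Péché, 2011).

To the investor, the residuals are a non-Gaussian mixture, so Theorem 5 might suggest that $J$ can far exceed $K$. In expectation, however, the advantage is worth only a few more periods of data.

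**Theorem 6 (Learning and Trading Precisions Agree)**

*(i) For every $N$, every such prior, and all $n,m\ge1$,*

$$k_{n-1}\le j_n\le k_{n+2m}+\frac{12\kappa}m+\kappa\sqrt{\frac{2\log(2\kappa-1)}m}. \tag{11}$$

*(ii) Let Assumption 1 hold and let $\kappa$ be fixed. Suppose that $\operatorname{tr}(W_n)/N\to k$ in probability whenever $n/T\to1$. Then Assumptions 2 and 3 hold, and both $J$ and $K$ converge to $k$ in probability.*

## A Properties of the Two Precisions

We write $\|\cdot\|_F$ for the Frobenius norm, $KL$ for relative entropy, and $\mathsf I$ for mutual information. Let $\mathcal W$ be the set of symmetric matrices between $0$ and $I$.

For $\mathcal G\subset\sigma(\theta,X,\varepsilon)$, Assumption 2 gives $W_{\mathcal G}\in\mathcal W$. If $W\in\mathcal W$ is $\mathcal G$-measurable, completing the square yields

$$\begin{aligned}E[2\operatorname{tr}W-|W\varepsilon_{T+1}|^2]&=E\operatorname{tr}W_{\mathcal G}-E\operatorname{tr}\big((W-W_{\mathcal G})W_{\mathcal G}^{-1}(W-W_{\mathcal G})\big)\\&\le E\operatorname{tr}W_{\mathcal G}-E\|W-W_{\mathcal G}\|_F^2.\end{aligned} \tag{12}$$

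Let $K_{\mathcal D}=\operatorname{tr}(W_{(X,R)})/N$.

**Lemma 1** *Under Assumptions 1–3, $J$ and $\tilde J$ are bounded in every $L^p$, $p<\infty$. The variables $|s-v|^2/T$, $J-\tilde J$, $K-\tilde K$, and $K-K_{\mathcal D}$ tend to zero in every such $L^p$.*

**Proof.** By Jensen's inequality, $J$ and $\tilde J$ are bounded by conditional expectations of $|z|^2/(NT)$. Independence gives $s=N^{-1/2}E[z|\theta,X,\varepsilon]$. Hence $v=E[s|R]$ and $E|s-v|^2/T=E[J-\tilde J]\to0$.

Likewise, $W_{(\theta,X,\varepsilon)}=W_\varepsilon$. For $\mathcal G'\subset\mathcal G$, taking $W=W_{\mathcal G'}$ in (12) gives $E\|W_{\mathcal G}-W_{\mathcal G'}\|_F^2\le E\operatorname{tr}(W_{\mathcal G}-W_{\mathcal G'})$. So $E\tilde K\le EK_{\mathcal D}\le EK$, and both $K-\tilde K$ and $K-K_{\mathcal D}$ tend to zero in $L^2$. Bounded moments give the remaining claims. □

Given $\theta$, the vectors $R_t-\eta_t$ are i.i.d. $N(0,(1+|\theta|^2/N)I)$ and independent of $\eta$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, for $\ell$ dates we have

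$$KL\big(N(0,(1+|\theta|^2/N)I_{N\ell})\,\|\,N(0,I_{N\ell})\big)\le\frac{\ell|\theta|^4}{4N}. \tag{13}$$

**Proof of Proposition 1.** We may assume that $t\in\mathcal A_t$ for $t\le T$. Write $\mathcal A=\mathcal A_t$. By (13), convexity, and Pinsker's inequality, the laws of $(\eta,z_{T+1},R_{\mathcal A})$ and $(\eta,z_{T+1},\varepsilon_{\mathcal A})$ are within $o(1)$ in total variation, uniformly in $t$.

Let $\psi(\varepsilon_{\mathcal A})$ be the projection of $E[z_t|\varepsilon_{\mathcal A}]$ on the ball of radius $2\sqrt N$. Projection adds at most $o(N)$ to the mean squared error. The loss $|y_t-\eta_t-\psi(y_{\mathcal A})|^2/N$ is uniformly integrable both for $y=\varepsilon$ and for $y=R$, so its two means differ by $o(1)$. Also, $E|R_t-\eta_t-z_t|^2=O(1)$. Therefore

$$E|z_t-E[z_t|R]|^2\le E|z_t-E[z_t|\varepsilon_{\mathcal A}]|^2+o(N).$$

Summing over $t$ gives $E\tilde J\ge EJ-o(1)$.

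For $\mathcal A=\mathcal A_{T+1}$, write $W_{\varepsilon_{\mathcal A}}=w(\varepsilon_{\mathcal A})$. The gain $(2\operatorname{tr}w(y_{\mathcal A})-|w(y_{\mathcal A})\varepsilon_{T+1}|^2)/N$ is also uniformly integrable under both laws. By (12), $E\tilde K\ge EK-o(1)$. The reverse inequalities $E\tilde J\le EJ$ and $E\tilde K\le EK$ always hold, as in the proof of Lemma 1. □

## B The Interpolation Lemma

We use two standard identities. The first is the I-MMSE identity (Guo et al., 2005): if $E|\theta|^2<\infty$, then

$$\frac d{dx}\mathsf I(\theta;\sqrt x\theta+Z)=\frac12E\big|\theta-E[\theta|\sqrt x\theta+Z]\big|^2. \tag{14}$$

For the second, let $Y$ have a smooth, positive, bounded density $\rho$ with respect to the standard Gaussian law $\gamma$, with $E|\nabla\log\rho(Y)|^2<\infty$. Put $Y^u=\sqrt uY+\sqrt{1-u}\,Y^\circ$, where $Y^\circ\sim\gamma$ is independent. Then

$$\frac d{du}KL(\operatorname{law}(Y^u)\|\gamma)=\frac12E\big|E[\nabla\log\rho(Y)|Y^u]\big|^2. \tag{15}$$

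This is de Bruijn's identity for the Ornstein-Uhlenbeck semigroup $P_\tau$, combined with $\nabla P_\tau=e^{-\tau}P_\tau\nabla$ and $u=e^{-2\tau}$ (Bakry et al., 2014, Chapters 2 and 5).

**Lemma 2** *Let Assumptions 1–3 hold. Let $T'\le T$ with $T'/T\to1$, and put $e=E[\theta|R,X_1,\dots,X_{T'}]$. Then (6) holds with $E[K|e|^2]$ in place of $H_T$.*

**Proof.** In this proof, $X$, $s$, and $v$ are restricted to the dates $t\le T'$, while $R$ retains all $T$ dates. Put $\hat J=|v|^2/T$. Since $E|v_t|^2\le1$, Lemma 1 gives $\hat J-J\to0$ in every $L^p$.

*Step 1: two derivatives.* Let $X^\circ$ be an independent copy of $X$, and let $B$ be an independent Brownian motion in $\mathbb R^P$. For $u\in[0,1]$ and $a\ge0$, define

$$X^u=\sqrt uX+\sqrt{1-u}\,X^\circ,\qquad y_a=aT\theta+B_{aT},\qquad\langle\cdot\rangle=E[\,\cdot\,|R,X^u,y_a].$$

We work conditionally on $R$ and set

$$q(u,a)=E\big[|\langle\theta\rangle|^2\,\big|\,R\big],\qquad\Lambda(u,a)=\frac1TKL\big(\operatorname{law}(X^u,y_a|R)\,\big\|\,\gamma\otimes N(0,aTI)\big).$$

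The function $q$ is nondecreasing in both arguments, since lowering either amounts to adding independent noise. We claim that

$$\partial_a\Lambda=\frac q2,\qquad\partial_u\Lambda=\frac1{2T}E\big[\|\langle s\theta'\rangle\|_F^2\,\big|\,R\big]. \tag{16}$$

For the first identity, apply the chain rule for relative entropy, conditioning on $X^u$. Given $(R,X^u)$, the relative entropy of $y_a$ equals $aT/2$ times the second moment of $\theta$, minus the mutual information between $\theta$ and $y_a$. Now use (14).

For the second, condition on $y_a$. Given $(R,y_a)$, the $\gamma$-density $\rho(x)$ of $X$ is proportional to an average of $p_\varepsilon(R-N^{-1/2}\bar x\theta)$. Here $\bar x$ stacks $x$ with the unobserved signals, and the average is over those signals and over $\theta$ given $y_a$. This density is smooth, positive, and bounded. Differentiating gives $\nabla\log\rho(X)=E[s\theta'|R,X,y_a]$, and (15) applies.

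*Step 2: transport.* Since $v$ is a function of $R$, we have $\|\langle s\theta'\rangle-v\langle\theta\rangle'\|_F\le\langle|s-v||\theta|\rangle$. By (16) and Cauchy-Schwarz,

$$|\partial_u\Lambda-\hat J\partial_a\Lambda|\le\delta:=\frac1{2T}E\big[|s-v|^2|\theta|^2\big|R\big]^{1/2}E\big[(|s|+|v|)^2|\theta|^2\big|R\big]^{1/2}.$$

The variable $\delta$ does not depend on $(u,a)$, and $E\delta\to0$ by Lemma 1. Given $R$, the derivatives in (16) are bounded, so $\Lambda$ is Lipschitz. Integrating along lines of direction $(1,-\hat J)$ gives

$$|\Lambda(u,a)-\Lambda(0,a+\hat Ju)|\le\delta. \tag{17}$$

Put $u_0=(1-h/\hat J)_+$. Monotonicity of $q$ implies

$$\Lambda(1,0)-\Lambda(u_0,0)-\delta\le\frac h2\,q(1,0)\le\Lambda(1,h)-\Lambda(1,0).$$

Combining this with (17), and setting integrands to zero for $a<0$, we get

$$\int_{\hat J-h}^{\hat J}q(0,a)\,da-6\delta\le h\,q(1,0)\le\int_{\hat J}^{\hat J+h}q(0,a)\,da+4\delta. \tag{18}$$

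*Step 3: returns alone reveal little.* Let $m_a=E[\theta|y_a]$ and $m_a^R=E[\theta|R,y_a]$, so that $q(0,a)=E[|m^R_a|^2|R]$. The variables $R$ and $y_a$ are independent given $\theta$. By (14) and (13), for every $A>0$,

$$\frac T2\int_0^AE|m_a^R-m_a|^2da=\mathsf I(\theta;y_A)-\mathsf I(\theta;y_A|R)\le\mathsf I(\theta;R)\le\mathsf I(\theta;R|\eta)\le\frac{TE|\theta|^4}{4N}.$$

Hence $\int_0^\infty E|m_a^R-m_a|^2da\to0$. By Doob's inequality, $\sup_a|m_a|$ and $\sup_a|m_a^R|$ are bounded in every $L^p$. Cauchy-Schwarz and Lemma 1 then give

$$E\Big[\tilde K\int_{\hat J}^{\hat J+h}q(0,a)\,da\Big]=E\Big[K\int_J^{J+h}|m_a|^2da\Big]+o(1)=E\Big[K\int_J^{J+h}\Phi(aT)\,da\Big]+o(1).$$

The last step uses the independence of $(J,K)$ from $(\theta,B)$. The same calculation applies to the lower integral in (18).

Multiply (18) by $\tilde K/h$ and take expectations. Since $E[\tilde Kq(1,0)]=E[K|e|^2]+o(1)$ and $\Phi$ is nondecreasing, the lemma follows. □

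## C Proof of Theorem 2

Write $S=N^{-1/2}X_{T+1}$, $W=W_{(X,R)}$, $\hat\theta=E[\theta|X,R]$, and $D=\operatorname{Var}[\theta|X,R]$. Since $\varepsilon_{T+1}$ is centered given $(\theta,X,\varepsilon,S)$,

$$\mu=S\hat\theta,\qquad\Gamma=W^{-1}+SDS'.$$

Thus $H_T\le E[\hat\theta'S'WS\hat\theta]=E[K_{\mathcal D}|\hat\theta|^2]$. Lemmas 1 and 2, with $T'=T$, give the upper bound.

For the lower bound, take $m=\lceil\sqrt T\rceil$, $T'=T-m$, and $e$ as in Lemma 2. Apply $\mu'\Gamma^{-1}\mu\ge2\pi'\mu-\pi'\Gamma\pi$ with $\pi=WSe$. Gaussian fourth moments give

$$E[S'WS\,D\,S'WS|X,R]=\frac{(\operatorname{tr}W)^2D+\operatorname{tr}(W^2)\big(D+\operatorname{tr}(D)I\big)}{N^2}\preceq2D+\frac{\operatorname{tr}D}NI.$$

It follows that

$$H_T\ge E\big[K_{\mathcal D}(2e'\hat\theta-|e|^2)\big]-2E[e'De]-O(1/N).$$

Replacing $K_{\mathcal D}$ by $\tilde K$ and using iterated expectations, we see that the first term is $E[K|e|^2]+o(1)$. It remains to prove that $E[e'De]=E[(e'\theta-e'\hat\theta)^2]\to0$.

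Let $\bar F=m^{-1}\sum_{T'<t\le T}F_t$ and $\bar\theta=\theta/|\theta|$, taking a fixed unit vector if $\theta=0$. Then

$$\bar\theta'F_t-|\theta|=|\theta|\big(|X_t\bar\theta|^2/N-1\big)+N^{-1/2}(X_t\bar\theta)'\varepsilon_t.$$

These variables are centered and uncorrelated, with bounded variances. So $\bar\theta'\bar F-|\theta|$ is $O(m^{-1/2})$ in $L^2$.

Given $\theta$, the matrices $X_t(I-\bar\theta\bar\theta')$ for $t>T'$ are independent of $(R,e)$. Hence $e'(I-\bar\theta\bar\theta')\bar F$ has conditional second moment at most $|e|^2\sum_{T'<t\le T}|R_t|^2/(m^2N)$. Together, these bounds give $E|e'\bar F-e'\theta|\to0$.

Since $e'\bar F$ is a function of $(X,R)$, we have $E|e'\theta-e'\hat\theta|\le2E|e'\bar F-e'\theta|\to0$. Bounded higher moments give convergence in $L^2$. □

## D Proof of Theorem 3

For the Gaussian prior,

$$\Phi(aT)=P^{-1}\operatorname{tr}\big(aQ^2(aQ+(P/T)I)^{-1}\big).$$

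Letting $h\to0$ in Theorem 2 proves (7). Write $\phi=H/k>0$.

*Step 1: the score has a nearly deterministic product with the noise.* Put $n=NT$, $\psi=E[z|R]=\sqrt Nv$, and $\Xi=\operatorname{Var}[z|R]$. The vector $R-z$ is independent of $z$, and the Jacobian of $\psi$ with respect to $R$ is $I-\Xi$. So the gradient of $|z-\psi|^2$ in $z$, holding $R-z$ fixed, is $2\Xi(z-\psi)$. Gaussian integration by parts gives

$$E\big[(|z|^2-n)|z-\psi|^2\big]=2E[z'\Xi(z-\psi)]=2E\|\Xi\|_F^2.$$

The left side is $O(n^{3/2})$ by Cauchy-Schwarz. Therefore $E(z'\psi-|\psi|^2)^2=E[\psi'\Xi\psi]=O(n^{7/4})$. Since $|\psi|^2/n=\tilde J$, we obtain $z'\psi/n\to j$ in probability.

*Step 2: the score-managed portfolios.* Let $\bar\theta=\theta/|\theta|$, $g=X\bar\theta$, and $r=|\theta|/\sqrt N$, so that $R=\eta+z+rg$. Given $\theta$, the Gaussian vector $g-rz$ is independent of $(\eta,z+rg)$, and hence of $v$. Thus

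$$\bar\theta'\bar F^{score}=|\theta|\,\frac{z'\psi}n+\frac{(g-rz)'v}T=j|\theta|+o_p(1).$$

Also, $X(I-\bar\theta\bar\theta')$ is independent of $R$ given $\theta$. So $(I-\bar\theta\bar\theta')\bar F^{score}=(|v|/T)(I-\bar\theta\bar\theta')Z$ for a standard Gaussian $Z$ independent of $(\theta,R)$. Since $P=O(T)$,

$$\big|\bar F^{score}-j\theta-\sqrt{j/T}\,Z\big|\to0\quad\text{in probability}.$$

Let $\theta^*=Q(jQ+cI)^{-1}(j\theta+\sqrt{j/T}\,Z)$. The Gaussian quadratic forms $|\theta^*|^2$ and $\theta'\theta^*$ have means tending to $\phi$ and variances $O(1/P)$. Consequently, $d=\tilde\theta/|\tilde\theta|$ satisfies $d'\theta\to\sqrt\phi$ in probability. Since $|d'\theta|\le|\theta|$, the convergence also holds in $L^2$.

*Step 3: the return.* With $S=N^{-1/2}X_{T+1}$,

$$\pi'R_{T+1}=d'S'W_RS\theta+d'S'W_R\varepsilon_{T+1}.$$

Given $(\theta,X,R)$, the first term has mean $\tilde Kd'\theta$ and variance at most $2|\theta|^2/N$. It therefore tends to $k\sqrt\phi$ in $L^2$. The second term is centered, with variance $E|W_R\varepsilon_{T+1}|^2/N=E\tilde K\to k$. Hence $SR^2(\pi)\to k\phi=H$. □

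## E Proofs for the Complexity Wedge

**Proof of Corollary 4.** Here $s_t=N^{-1/2}E[C_t^{-1}\varepsilon_t|\varepsilon]$ and $W_\varepsilon=E[C_{T+1}|\varepsilon]^{-1}$. By Jensen's inequality, $E|s_t|^2\le E\operatorname{tr}(C_t^{-1})/N$ and $EK\le E\operatorname{tr}(C_{T+1}^{-1})/N$. On $[1,\kappa]$ we have $1/x\le(1+\kappa-x)/\kappa$, so

$$\sigma\max(j,k)\le\frac{\sigma(1+\kappa-\sigma)}\kappa\le A:=\frac{(1+\kappa)^2}{4\kappa}.$$

The expression for $H$ in (9) increases in $j$ and $k$. Therefore

$$\frac H{H_{ridge}}\le A^2\,\frac{b+\sigma c}{Ab+\sigma c}\le A^2.$$

For a constant covariance with half of its eigenvalues equal to $1$ and half equal to $\kappa$, we have $j=k=A/\sigma$. The first inequality is then an equality, and the ratio tends to $A^2$ as $c\to\infty$. □

**Proof of Theorem 5.** Fix $\alpha\ge0$ and put $\sigma=1+\alpha^2$. We construct an economy with residual covariance $\sigma I$ and $b=\sigma\beta$, and then divide returns and premia by $\sqrt\sigma$. This leaves $H_T$ and all Sharpe ratios unchanged. Let

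$$\eta_t=\alpha\,\frac{\chi_t}{\sqrt N}\,\omega_t,$$

where $\chi_t$ has the law of the norm of an $N(0,I_N)$ vector, $\omega_t$ is uniform on $\{-1,1\}^N$, and all these variables are independent. Assumption 2 holds, and Assumption 3 holds by Proposition 1. We have $\operatorname{Var}[\varepsilon_t]=\sigma I$ and $K=1/\sigma$.

By rotational invariance of $z_t$, the law of $|\eta_t+z_t|$ depends only on the law of $|\eta_t|=\alpha\chi_t$. So $|\varepsilon_t|$ has the same law as under $N(0,\sigma I)$. By rotational invariance of $X_t$, the law of

$$F_t=N^{-1}X_t'X_t\theta+N^{-1/2}X_t'\varepsilon_t$$

given $(\theta,\varepsilon_t)$ depends on $\varepsilon_t$ only through its norm. The $F_t$ are independent given $\theta$, which proves part 1.

Now let $x=\alpha\omega+\zeta$, where $\omega$ is a random sign and $\zeta\sim N(0,1)$ is independent of it. Then $E[\zeta|x]=\psi_\alpha(x):=x-\alpha\tanh(\alpha x)$. The function $\iota(\alpha)=E[\psi_\alpha(x)^2]$ is continuous, with $\iota(0)=1$. Estimating $\omega$ by the sign of $x$ gives $1-\iota(\alpha)\le4\alpha^2\Pr(\zeta>\alpha)$, so $\iota(\alpha)\to1$ as $\alpha\to\infty$.

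Conditioning additionally on $\chi_t$ gives $E|s_t|^2\le E[\iota(\alpha\chi_t/\sqrt N)]\to\iota(\alpha)$. Conversely, estimate $z_t$ by applying the Lipschitz function $\psi_\alpha$ to each entry of $\varepsilon_t$. Since $\chi_t/\sqrt N\to1$ in $L^2$, the mean squared error per entry tends to $1-\iota(\alpha)$. Hence $E|s_t|^2\to\iota(\alpha)$. The $|s_t|^2$ are i.i.d. with bounded second moments, so $J\to\iota(\alpha)$ in probability.

By Theorem 3, the limiting bound is attained and equals

$$\frac{\tau\beta^2}{\tau\beta+c},\qquad\tau=(1+\alpha^2)\iota(\alpha).$$

As $\alpha$ ranges over $[0,\infty)$, $\tau$ takes every value in $[1,\infty)$. This proves part 2. □

## F Proof of Theorem 6

For any $N\times N$ matrix $w$, let $V(w)=\operatorname{tr}(2w-wCw')/N$. This function is concave in $w$. As in (12), $k_n=EV(W_n)$ is the maximum of $EV(W)$ over functions $W\in\mathcal W$ of $\varepsilon_1,\dots,\varepsilon_n$. We first show that a limited amount of side information about $C$ can be replaced by a short validation sample.

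**Lemma 3** *Let $W\in\mathcal W$ be random, with $\mathsf I(W;C|\mathcal G)\le L$. Let $y_i=e_i+\Delta_i$ for $i\le m$, where the $e_i$ are i.i.d. $N(0,C)$ given $(C,\mathcal G,\Delta)$ and $E|\Delta_i|^2\le b$. Then some $\tilde W\in\mathcal W$, measurable with respect to $(\mathcal G,y_1,\dots,y_m)$, satisfies*

$$EV(\tilde W)\ge EV(W)-2\kappa\sqrt{L/(mN)}-b/N.$$

**Proof.** Let $\nu$ be the law of $W$ given $\mathcal G$. For $\tau>0$, define

$$U(w)=\sum_{i\le m}(2\operatorname{tr}w-|wy_i|^2),\qquad\mathcal Z=\int e^{\tau U}d\nu,\qquad\tilde W=\mathcal Z^{-1}\int we^{\tau U}d\nu.$$

For fixed $w\in\mathcal W$, a Gaussian integral gives

$$E[e^{-\tau|wy_i|^2}|C,\mathcal G,\Delta]\le\det(I+2\tau wCw)^{-1/2}\le e^{-\tau\operatorname{tr}(wCw)+\tau^2\kappa^2N}.$$

Thus $E\int e^{\tau U-\tau mNV}d\nu\le e^{mN\tau^2\kappa^2}$. By Jensen's inequality and the concavity of $V$, the integral is at least $\mathcal Ze^{-\tau mNV(\tilde W)}$. Hence

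$$E\log\mathcal Z\le\tau mN\,EV(\tilde W)+mN\tau^2\kappa^2.$$

Let $\nu_C$ be the law of $W$ given $(C,\mathcal G)$. The variational inequality $\log\mathcal Z\ge\tau\int U\,d\nu_C-KL(\nu_C\|\nu)$ gives

$$E\log\mathcal Z\ge\tau mN\,(EV(W)-b/N)-L.$$

Combine the two displays and take $\tau=\kappa^{-1}\sqrt{L/(mN)}$. If $L=0$, then $W$ and $C$ are independent given $\mathcal G$, and $\tilde W=E[W|\mathcal G]$ works by concavity. □

### F.1 The Finite-Sample Inequality

Write $\Omega_n=E[C^{-1}|\varepsilon_1,\dots,\varepsilon_n]$. Expanding the square gives

$$E|\Omega_n\varepsilon_n-W_{n-1}\varepsilon_n|^2/N=j_n-k_{n-1}, \tag{19}$$

which proves the left inequality in (11).

*Step 1: the score is nearly additive.* By exchangeability, $Nj_n=E|\Omega_n\varepsilon_1|^2$, and $\Omega_n\varepsilon_1$ is a martingale in $n$. So $j_n$ is nondecreasing and lies in $[0,1]$. Choose $\ell\in\{n,\dots,n+m-1\}$ with $j_{\ell+1}-j_\ell\le1/m$.

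Let $\mathcal G=\sigma(\varepsilon_1,\dots,\varepsilon_{\ell-1})$ and $f(x)=E[C^{-1}|\mathcal G,\varepsilon_\ell=x]\,x$. This function is odd. Put $x=\varepsilon_\ell$ and $y=\varepsilon_{\ell+1}$. Orthogonality of martingale increments gives

$$E|\Omega_{\ell+1}x-f(x)|^2\le N/m.$$

The matrix $\Omega_{\ell+1}$ depends on $(x,y)$ only through $xx'+yy'$. Both this matrix and the conditional law of $(x,y)$ are unchanged by orthogonal mixing of $x$ and $y$. The last bound therefore also holds with $y$ or $(x+y)/\sqrt2$ in place of $x$. By the triangle inequality,

$$E\Big|f\Big(\frac{x+y}{\sqrt2}\Big)-\frac{f(x)+f(y)}{\sqrt2}\Big|^2\le(1+\sqrt2)^2\frac Nm\le\frac{6N}m. \tag{20}$$

*Step 2: the score is nearly linear.* Given $(C,\mathcal G)$, expand $f=\sum_{d\text{ odd}}f_d$ in Hermite polynomials under $N(0,C)$. The left side of (20) equals

$$\sum_{d\text{ odd}}\big(2-2^{(3-d)/2}\big)E|f_d(x)|^2.$$

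The coefficient is zero for $d=1$ and at least one for $d\ge3$. Thus $f(x)=Ax+r(x)$, where $A$ depends on $(C,\mathcal G)$, the remainder $r$ is conditionally orthogonal to linear functions, and $E|r(x)|^2\le6N/m$. By this orthogonality,

$$E\operatorname{tr}C^{-1}-N\,EV(A)=E|C^{-1}x-Ax|^2\le E|C^{-1}x-f(x)|^2=E\operatorname{tr}C^{-1}-Nj_\ell.$$

So $EV(A)\ge j_\ell\ge j_n$.

*Step 3: one auxiliary observation reveals the slope.* Given $(C,\mathcal G)$, draw $\xi\sim N(0,C-I/2)$ and an independent $g\sim N(0,I)$. Then $\xi+g/\sqrt2\sim N(0,C)$. Define

$$B=\sqrt2\,E_g[f(\xi+g/\sqrt2)g']=A+\sqrt2\,E_g[r(\xi+g/\sqrt2)g'].$$

The first expression shows that $B$ is a function of $(\mathcal G,\xi)$. The second, with Bessel's inequality, gives $E\|B-A\|_F^2\le12N/m$. Also, $E[B-A|C,\mathcal G]=0$, because the regression of $g$ on $\xi+g/\sqrt2$ is linear. Therefore $EV(B)\ge j_n-12\kappa/m$.

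Replacing $B$ by $(B'B)^{1/2}$ preserves $\operatorname{tr}(BCB')$ and does not lower the trace. Capping the eigenvalues at one does not lower $V$ either, because $C\succeq I$. Call the result $W\in\mathcal W$. It satisfies

$$\mathsf I(W;C|\mathcal G)\le\mathsf I(\xi;C|\mathcal G)\le E\,KL\big(N(0,C-I/2)\,\|\,N(0,(\kappa-1/2)I)\big)\le\frac N2\log(2\kappa-1).$$

Apply Lemma 3 with $\Delta=0$ and the validation sample $\varepsilon_\ell,\dots,\varepsilon_{\ell+m-1}$. The resulting $\tilde W$ uses at most $n+2m$ residuals, so $EV(\tilde W)\le k_{n+2m}$. This proves (11). □

### F.2 Stability and Concentration

Assumption 2 holds with $\eta_t\sim N(0,C-I)$ given $C$. Let $m=\lceil T/\min(N,T)^{1/2}\rceil$, so that $m\to\infty$, $m=o(T)$, and $T=o(mN)$. By hypothesis, $K\to k$, and (11) gives $j_T\to k$.

Given $(C,\varepsilon_1,\dots,\varepsilon_{T-1})$, the variable $\varepsilon_T'C^{-1}W_{T-1}\varepsilon_T/N$ has mean $\operatorname{tr}(W_{T-1})/N$ and variance at most $2\kappa/N$. It therefore tends to $k$ in $L^2$. So does its conditional expectation given $\varepsilon$, which is $N^{-1/2}s_T'W_{T-1}\varepsilon_T$. By (19), $|s_T|^2\to k$ in $L^1$. Exchangeability gives $J\to k$ in $L^1$.

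It remains to check Assumption 3. Put $n=T-1-m$, $b=E|\theta|^2$, $\Delta_t=N^{-1/2}X_t\theta$, and $\mathcal G=\sigma(R_1,\dots,R_n)$. Given $\mathcal G$, the matrix $W_n$ is a function of $\Delta_{1:n}$, which is independent of $C$. Since $C\succeq I$,

$$\mathsf I(W_n;C|\mathcal G)\le\mathsf I(\Delta_{1:n};C,R_{1:n})=\mathsf I(\Delta_{1:n};R_{1:n}|C)\le\frac{nb}2.$$

Apply Lemma 3 with the validation sample $R_{n+1},\dots,R_{T-1}$. It gives a function $\tilde W$ of $R_1,\dots,R_{T-1}$ with $EV(\tilde W)\ge k-o(1)$. By (12), $E\tilde K\ge k-o(1)$. Finally, with $\varphi=N^{-1/2}\tilde WR_T$,

$$E\tilde J=E|v_T|^2\ge2E[s_T'\varphi]-E|\varphi|^2\ge EV(\tilde W)-b/N\ge k-o(1).$$

Since $E\tilde J\le EJ\to k$ and $E\tilde K\le EK\to k$, Assumption 3 follows. □
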